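\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{dsfont}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{coro}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfX}{\boldsymbol{X}}
\newcommand{\indic}{\mathds{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\expect}{E}
\allowdisplaybreaks

\begin{document}

\title{On What Complete Record Times Reveal about the Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an iid sequence of random vectors in $\R^d$ with continuous margins and copula $C$. A complete record occurs when all components set a record simultaneously. For independent components the record indicators are independent and the record times form a Markov chain. We study the converse problem: what does the law of the complete record times say about $C$? We compare absolutely continuous copulas and impose a regularity condition on $C$, which is met by the usual bivariate families. Let $d=2$ and let the density of $C$ be positive on $\{C>0\}$. We prove that the law of the record times determines $C$ if $C$ is exchangeable. We also prove that the indicators are independent, or the record times are a homogeneous Markov chain, if and only if $C$ is a Clayton copula. Among real-analytic copulas with positive densities, a regular $C$ is determined up to the order of the coordinates if $d=2$, and under a nondegeneracy condition if $d\ge3$. Uniqueness can fail for $C^\infty$ copulas in dimension two and for degenerate analytic copulas in dimension four.
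\end{abstract}

\textbf{Keywords and phrases:} Multivariate records, complete records, copula, cross ratio, Clayton copula, Markov chain, identifiability.

\section{Introduction}

Let $\bfX_1,\bfX_2,\dots$ be independent and identically distributed (iid) random vectors in $\R^d$, $d\ge2$, with continuous margins and copula $C$. Inequalities and maxima of vectors are understood componentwise. Put $I_1:=1$ and
\[
I_n:=\indic\Big(\bfX_n>\max_{1\le m<n}\bfX_m\Big),\qquad n\ge2,
\]
so that $I_n$ indicates a \emph{complete record} at time $n$. Let $R(n)$ be the time of the $n$-th complete record, with $R(n)=\infty$ if there is none. The sequences $(I_n)$ and $(R(n))$ determine each other, and their law depends only on $C$. We may therefore assume that $\bfX_1$ has distribution function $C$.

Univariate record indicators are independent with success probabilities $1/n$, whatever the continuous parent distribution is; see \citet{renyi62} or \citet{abn98}. \citet{fkp17} investigate vectors with independent components. In that case
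\begin{equation}\label{eq:indep}
I_1,I_2,\dots\text{ are independent},\qquad \Pr(I_n=1)=n^{-d},
\end{equation}
from which they derive the law of the index of the terminal complete record and the Markov property of $(R(n))$. For dependent components, \citet{gr89} study whether the number of complete records is finite, and \citet{dfz15} find the limit of $n\Pr(I_n=1)$ in a max-domain of attraction.

Two questions arise. Which dependence structures preserve the independence of the indicators, or the Markov property? And since the law of $(I_n)$ is no longer distribution-free, how much of $C$ does it retain? We call two copulas \emph{record equivalent} if they give the same law to $(I_n)$.

The probabilities $\Pr(I_n=1)=\expect(C(\bfX_1)^{n-1})$ are the moments of the Kendall distribution function $K(t):=\Pr(C(\bfX_1)\le t)$. This function identifies an Archimedean copula within the Archimedean class; see \citet{gr93} for $d=2$ and \citet{dietrich26} for higher dimensions. It does not identify a copula in general. For instance, all bivariate extreme value copulas with a given Kendall's tau have the same $K$ \citep{gkr98}. At the other extreme, the joint laws of all componentwise ranks determine $C$, and \citet{braun25} reconstructs a smooth spacetime from the law of the entire partial order of a sample. Complete records keep only one bit per observation. They do not say which component failed to set a record, or which earlier observation prevented it. We show that these bits nevertheless suffice for large classes of copulas.

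In our theorems all copulas are absolutely continuous, and $C$ is \emph{regular}. This is mainly a growth condition on the cross ratio of \citet{clayton78} and \citet{oakes89}. It holds for the bivariate Gaussian, Student, Clayton, Frank and Gumbel copulas, and it requires no continuity of the density. In Section~\ref{sec:cross} we show that the record times determine the joint law of $C$ and its cross ratio along ordered tuples of observations. Everything else rests on this result.

In Sections~\ref{sec:recover} and~\ref{sec:markov} we consider regular bivariate copulas \emph{without gaps}, which holds if the density is positive on $\{C>0\}$. In Section~\ref{sec:recover} we prove that the record times determine the two conditional Kendall distribution functions up to pointwise exchange. It follows that an exchangeable $C$ is determined among all absolutely continuous copulas. In particular, for bivariate vectors with a density, \eqref{eq:indep} characterizes independent components. It also follows that an analytic $C$ with positive density is determined, up to transposition, among smooth copulas with positive density. The latter statement fails if $C$ is merely $C^\infty$.

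In Section~\ref{sec:markov} we prove that, in the same class, independence of the indicators and the homogeneous Markov property each characterize the Clayton family. That Clayton copulas have these properties is the easy direction. It reflects their invariance under truncation \citep{oakes05}, a self-similarity of the kind used by \citet{gnedin07} for chain records. A preprint by \citet{lb26} asserts independence of record indicators for arbitrary independent random vectors. Our result shows that no such statement holds for complete records.

In Section~\ref{sec:high} we prove uniqueness up to permutations for $d\ge3$, among analytic copulas with positive densities, when $C$ is regular and nondegenerate. The product copula is degenerate in this sense, and we do not settle whether \eqref{eq:indep} characterizes it when $d\ge3$.

\section{Record times and the cross ratio}\label{sec:cross}

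Let $\mu$ be the probability measure of $C$, and let $\mu_k$ be the restriction of $\mu^{\otimes k}$ to the set of \emph{chains} $\{\bfx_1>\dots>\bfx_k\}$. Objects belonging to a second copula $C^*$ carry a star. We speak of distributions under $\mu_k$, although its mass may be less than one.

\begin{lemma}\label{lem:chain}
For integers $n_1>\dots>n_k>n_{k+1}:=0$,
\begin{equation}\label{eq:joint}
\Pr(I_{n_1}=\dots=I_{n_k}=1)=\int\prod_{j=1}^kC(\bfx_j)^{n_j-n_{j+1}-1}\diff\mu_k .
\end{equation}
Hence $C$ and $C^*$ are record equivalent if and only if, for each $k$, the distribution of $(C(\bfx_j))_{j\le k}$ under $\mu_k$ equals that of $(C^*(\bfx_j))_{j\le k}$ under $\mu_k^*$.
\end{lemma}

\begin{proof}
The event says that $\bfX_{n_1}>\dots>\bfX_{n_k}$ and that $\bfX_m<\bfX_{n_j}$ whenever $n_{j+1}<m<n_j$. This gives \eqref{eq:joint}. The exponents run through all $k$-tuples of nonnegative integers, and a finite measure on $[0,1]^k$ is determined by its moments.
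\end{proof}

Suppose now that $C$ has a density $c$. Being Lipschitz, $C$ is differentiable almost everywhere (a.e.). Its partial derivative $C_i(\bfx)$ is a.e.\ the integral of $c$ over the $(d-1)$-dimensional set $\{\bfy\le\bfx:y_i=x_i\}$. An absolutely continuous distribution function is positive at every Lebesgue point where its density is positive. Applied to $C$ and to its conditional distribution functions, this shows that $C,C_1,\dots,C_d$ are positive $\mu$-a.e. Since the gradient of $C$ vanishes a.e.\ on each level set, $C(\bfX_1)$ has no atoms. We define the \emph{cross ratio} by
\[
\theta:=\frac{c\,C^{d-1}}{C_1\cdots C_d}
\]
where all factors exist and are positive, and by $\theta:=0$ elsewhere. Thus $\theta>0$ $\mu$-a.e., and on $\{C>0\}$
\begin{equation}\label{eq:m}
\diff\mu=\theta\, C\diff m,\qquad\text{where}\quad \diff m:=\prod_{i=1}^d\frac{C_i}{C}\diff\bfx .
\end{equation}

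The probability that $\max_{j\le n}\bfX_j\le\bfx$ and that the $d$ componentwise maxima are attained at $d$ different indices is
\begin{equation}\label{eq:distinct}
n(n-1)\cdots(n-d+1)\int_{\bfy<\bfx}C^{n-d}C_1\cdots C_d\diff\bfy\ \le\ C(\bfx)^n,\qquad n\ge d.
\end{equation}
If $d=2$, the only other possibility is that both maxima are attained at the same index. Therefore
\begin{equation}\label{eq:Cn}
C^n\text{ has the density }\ nC^{n-1}c+n(n-1)C^{n-2}C_1C_2 .
\end{equation}
By linearity and polynomial approximation we obtain, for $d=2$ and every twice continuously differentiable $h$ on $[0,1]$,
\begin{equation}\label{eq:h}
h(1)-h(u)-h(v)+h(C(u,v))=\int_{[u,1]\times[v,1]}\big(h'(C)\,c+h''(C)\,C_1C_2\big)\diff\bfx .
\end{equation}
If $C(u,v)>0$, it is enough that $h$ be twice continuously differentiable on $(0,1]$.

A \emph{band} is a set $B=\{\delta\le C\le1-\delta\}$ with $0<\delta<1/2$. We call $C$ \emph{regular} if it is absolutely continuous and satisfies one of the following conditions.
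\begin{enumerate}[label=(\alph*)]
\item $\theta$ is essentially bounded on every band.
\item $d=2$, $K$ is locally Lipschitz on $(0,1)$, and for every band $B$ there is an $\varepsilon>0$ with $\int_Be^{\varepsilon\theta}\diff\mu<\infty$.
\end{enumerate}

\begin{ex}\label{ex:regular}
Condition (a) holds if $c$ lies between two positive constants. It holds for an absolutely continuous bivariate Archimedean copula with a twice continuously differentiable generator $\varphi$, because then $\theta=-C\varphi''(C)/\varphi'(C)$. It also holds for the bivariate Student copula, for which $c$, $1/C_1$ and $1/C_2$ are bounded on bands.

Condition (b) covers the Gaussian copula with correlation $\rho\in(-1,1)$. Put $x=\Phi^{-1}(u)$, $y=\Phi^{-1}(v)$ and $\sigma=(1-\rho^2)^{1/2}$. On a band, $x$ and $y$ are bounded below and $\min(x,y)$ is bounded above. If, say, $x\le y$, then $C_1=\Phi((y-\rho x)/\sigma)$ is bounded away from zero, and
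\[
\frac{c}{C_2}=\frac{(\Phi'/\Phi)((x-\rho y)/\sigma)}{\sigma\,\Phi'(x)}\le\text{const}\cdot(1+|y|).
\]
So $\theta\le w(u)+w(v)$ on the band, with $w=\text{const}\cdot(1+|\Phi^{-1}|)$. This gives the exponential moment. Moreover $C_i\le1$ and $\int C_i\indic(a<C\le b)\diff x_i\le b-a$. For $\delta\le a<b\le1-\delta$, equation \eqref{eq:m} thus gives $K(b)-K(a)\le2\delta^{-1}(b-a)\int_0^1w$.
\end{ex}

We shall recover $\theta$ by means of the operators
\[
S\psi(\bfx):=\int_{\bfy<\bfx}\psi\diff\mu,\qquad Q_n\psi:=n^d\,C^{-n}\,S(C^{n-1}\psi).
\]
Call a measurable function $\psi$ \emph{admissible} if it is bounded outside some band and $|\psi|\le\text{const}\cdot(1+\theta)^j$ for some $j\in\N$.

\begin{lemma}\label{lem:Q}
Let $C$ be absolutely continuous.
\begin{enumerate}[label=(\roman*)]
\item If $\psi\in L^1(\mu)$, then $Q_n\psi\to\theta\psi$ $\mu$-a.e. For every measurable $\psi\ge0$ we have $\liminf_nQ_n\psi\ge\theta\psi$ $\mu$-a.e.
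\item If $C$ is regular and $\psi$ is admissible, then $Q_n\psi\to\theta\psi$ in $L^p(B,\mu)$ for every band $B$ and every $p\in[1,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Extend $\psi c$ and $C$ by zero to points with a negative coordinate. Let $\bfx\in(0,1)^d$ be a Lebesgue point of $\psi c$ at which $C$ is positive and differentiable with positive partial derivatives. These conditions hold $\mu$-a.e. We have
\[
Q_n\psi(\bfx)=\frac1{C(\bfx)}\int_{(0,\infty)^d}\left(\frac{C(\bfx-\bfw/n)}{C(\bfx)}\right)^{n-1}(\psi c)(\bfx-\bfw/n)\diff\bfw .
\]
The first factor of the integrand converges to $\exp(-\sum_iw_iC_i(\bfx)/C(\bfx))$. By monotonicity and $C_i(\bfx)>0$, the ratio $(C(\bfx)-C(\bfy))/|\bfx-\bfy|$ is bounded away from zero for $\boldsymbol 0\le\bfy<\bfx$. Hence, for $n\ge2$, that factor is at most $e^{-\eta|\bfw|}$ with some $\eta=\eta(\bfx)>0$. At a Lebesgue point,
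\[
\int_{(0,\infty)^d} e^{-\eta|\bfw|}\,\big|(\psi c)(\bfx-\bfw/n)-(\psi c)(\bfx)\big|\diff\bfw\to0 .
\]
So $Q_n\psi(\bfx)$ converges to $(\psi c/C)\prod_i(C/C_i)=\theta\psi$, evaluated at $\bfx$. The second assertion follows by truncating $\psi$.

(ii) By (i) it suffices to show that $(Q_n\psi)_{n\ge d}$ is bounded in $L^p(B,\mu)$ for every $p$. Choose a band $B'=\{\delta\le C\le1-\delta\}\supset B$ such that $\psi$ is bounded outside $B'$ and $C\ge2\delta$ on $B$. For $\bfx\in B$, the points outside $B'$ contribute $O(n^d2^{-n})$ to $Q_n\psi(\bfx)$. By \eqref{eq:m}, the remainder is bounded by a constant times
\[
N_n\chi(\bfx):=n^d\int_{\bfy<\bfx,\ \bfy\in B'}\left(\frac{C(\bfy)}{C(\bfx)}\right)^n\chi(\bfy)\diff m(\bfy),\qquad \chi:=\theta(1+\theta)^j .
\]
By \eqref{eq:distinct}, $N_n1\le d^d/d!$. This settles case (a).

In case (b), fix $\bfy\in B'$ and put $t=C(\bfy)$. Equation \eqref{eq:h} with $h(s)=s^{-n}$ yields
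\[
n(n+1)\int_{\bfx>\bfy}\left(\frac{t}{C(\bfx)}\right)^n\diff m(\bfx)\le1+nt^n\int_t^1s^{-n-1}\diff K(s)\le1+L+\frac{n(1-\delta)^n}{(1-\delta/2)^{n+1}},
\]
where $L$ is a Lipschitz constant of $K$ on $[\delta,1-\delta/2]$. The right-hand side is bounded in $n$. By Jensen's inequality and Fubini's theorem,
\[
\int_B(N_n\chi)^{2p}\diff m\le2^{2p-1}\int_BN_n(\chi^{2p})\diff m\le\text{const}\cdot\int_{B'}\chi^{2p}\diff m .
\]
By \eqref{eq:m} and (b), the last integral is finite, and so is $\int_B\theta^2\diff m$. Since $\diff\mu\le\theta\diff m$, the Cauchy--Schwarz inequality shows that $\int_B(N_n\chi)^p\diff\mu$ is bounded.
\end{proof}

The next result says that the record times see the cross ratio at every point of a chain.

\begin{theorem}\label{thm:cross}
Let $C$ be regular, and let $C^*$ be absolutely continuous and record equivalent to $C$. Then $C^*$ is regular. For each $k$, the distribution of $(C(\bfx_j),\theta(\bfx_j))_{j\le k}$ under $\mu_k$ equals that of $(C^*(\bfx_j),\theta^*(\bfx_j))_{j\le k}$ under $\mu^*_k$.
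\end{theorem}

\begin{proof}
A \emph{word} is a finite product $W$ of operators, each of which is $S$ or multiplication by a bounded Borel function of $C$. Words are bounded operators on $L^1(\mu)$. By Lemma~\ref{lem:chain}, the number $\int W1\diff\mu$ does not change when $C$ is replaced by $C^*$ throughout. For a band $B$, the operator $\indic_BQ_n$ is a word.

Consider a word with distinguished factors $\indic_BQ_{n_1},\dots,\indic_BQ_{n_l}$, numbered from right to left. Let first $n_1\to\infty$, then $n_2\to\infty$, and so on. At each stage the rightmost remaining distinguished factor acts on a fixed admissible function, and the operator to its left is fixed and bounded on $L^1(\mu)$. By Lemma~\ref{lem:Q}(ii), the iterated limit of $\int W1\diff\mu$ is obtained by replacing every distinguished factor with multiplication by $\indic_B\theta$.

Take $W=\indic_BQ_{n_l}\cdots\indic_BQ_{n_1}$. For $C^*$ we can apply Lemma~\ref{lem:Q}(i) and Fatou's lemma at each stage, because all kernels are nonnegative. This gives
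\[
\int_{B^*}(\theta^*)^l\diff\mu^*\le\int_B\theta^l\diff\mu,\qquad l\in\N .
\]
Since also $K^*=K$, the copula $C^*$ inherits (a) or (b) from $C$.

The iterated limits are therefore valid for both copulas. They show that
\[
\int\prod_{j=1}^kf_j(\bfx_j)\diff\mu_k=\int f_1S(f_2S(\cdots Sf_k))\diff\mu,\qquad f_j=\indic_B\,C^{a_j}\theta^{b_j},
\]
equals its starred version for all integers $a_j,b_j\ge0$. On chains contained in $B$, the two distributions in the theorem thus have the same moments. They have finite exponential moments, so they coincide. Finally let $B$ increase to $\{0<C<1\}$, which has full measure.
\end{proof}

\section{Recovering a bivariate copula}\label{sec:recover}

In this section $d=2$ and $\bfX_1=(U,V)$. Inside expectations, $C$ and $\theta$ are evaluated at $(U,V)$. An absolutely continuous copula is \emph{without gaps} if $c>0$ a.e.\ on $\{C_1C_2>0\}$. This holds if $c>0$ a.e.\ on $\{C>0\}$. The \emph{transpose} of $C$ is $(u,v)\mapsto C(v,u)$, and $C$ is \emph{exchangeable} if it equals its transpose.

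For $0<t<r<1$ let $v(r,t)$ be the largest $v$ with $C(r,v)=t$, and put
\[
K_1(t\mid r):=\int_0^{v(r,t)}c(r,v)\diff v=\Pr(C(U,V)\le t\mid U=r),\qquad\theta_1(r,t):=\theta(r,v(r,t)).
\]
Define $K_2$ and $\theta_2$ in the same way with the coordinates interchanged. Set $K_i(0\mid r):=0$, and $K_i(t\mid r):=1$ for $t\ge r$. We call $K_1,K_2$ the \emph{conditional Kendall distribution functions}.

\begin{lemma}\label{lem:K}
Let $C$ be absolutely continuous.
\begin{enumerate}[label=(\roman*)]
\item For every Borel function $f\ge0$,
\begin{equation}\label{eq:law}
\expect f(U,C,\theta)=\int_0^1\!\!\int_0^rf(r,t,\theta_1)\,\frac{\theta_1K_1}{t}\diff t\diff r .
\end{equation}
In particular, for a.e.\ $r$, the function $K_1(\cdot\mid r)$ is absolutely continuous on $[0,r]$ and $t\,\partial_tK_1=\theta_1K_1$. If $C$ is without gaps, then $\theta_1>0$ a.e.\ on $\{t<r,\ K_1>0\}$. The same holds for $V,K_2,\theta_2$.
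\item With $H_i(u,t):=\int_0^uK_i(t\mid r)\diff r$ we have
\begin{equation}\label{eq:invert}
C(u,v)=\max_{0\le t\le1}\big(H_1(u,t)+H_2(v,t)-H_1(1,t)\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map $v\mapsto C(r,v)$ is nondecreasing and Lipschitz with derivative $C_2$, and $C_1(r,v)=\int_0^vc(r,s)\diff s$ a.e. The substitution $t=C(r,v)$ gives
\[
\int_0^1\!\!\int_0^1f(r,C,\theta)\,C_1C_2\diff v\diff r=\int_0^1\!\!\int_0^rf(r,t,\theta_1)\,K_1\diff t\diff r .
\]
Since $c=\theta C_1C_2/C$ a.e.\ on $\{C>0\}$, we obtain \eqref{eq:law}. It shows that $\theta_1K_1/t$ is the conditional density of $C(U,V)$ given $U=r$. The choice $f=\indic(\theta=0)$ in the last display proves the assertion on gaps.

(ii) The expression to be maximized equals
\[
\Pr(U\le u,V\le v,C(U,V)\le t)-\Pr(U>u,V>v,C(U,V)\le t),
\]
which is at most $C(u,v)$. For $t=C(u,v)$ the first term is $C(u,v)$, and the second is at most $\Pr(C(U,V)=t)=0$.
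\end{proof}

Thus the ordered pair $(K_1,K_2)$ determines $C$. We now show that the record times determine this pair up to pointwise exchange. The coordinates $U$ and $V$ do not appear in Theorem~\ref{thm:cross}, but they can be brought in through the boundary terms of \eqref{eq:h}.

\begin{theorem}\label{thm:main}
Let $C$ be a regular bivariate copula without gaps, and let $C^*$ be absolutely continuous and record equivalent to $C$. Then, for a.e.\ $r$ and all $t$,
\[
\{K_1^*(t\mid r),K_2^*(t\mid r)\}=\{K_1(t\mid r),K_2(t\mid r)\}.
\]
\end{theorem}

\begin{proof}
We first show that $C^*$ is without gaps. By \eqref{eq:Cn} with $n=2$ we have $\int C_1C_2\diff\bfx=1/2-\expect(C)$. Hence
\[
\int_{\{c=0\}}C_1C_2\diff\bfx=\frac12-\expect(C)-\expect(C/\theta),
\]
and likewise for $C^*$. By Theorem~\ref{thm:cross} the right-hand side is the same for both copulas. It vanishes for $C$, so it vanishes for $C^*$.

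For a copula without gaps, $C_1C_2\diff\bfx=(C/\theta)\diff\mu$. Multiply \eqref{eq:h} by a bounded Borel function $f(C,\theta)$ and integrate with respect to $\mu$. We get
\begin{align*}
\expect\big((h(U)+h(V))f(C,\theta)\big)={}&\expect\big((h(1)+h(C))f(C,\theta)\big)\\
&-\int\Big(h'(C)+\frac{Ch''(C)}{\theta}\Big)(\bfx_1)\;f(C,\theta)(\bfx_2)\diff\mu_2 .
\end{align*}
All integrals converge absolutely, as $\expect(C/\theta)\le1/2$. By Theorem~\ref{thm:cross}, the right-hand side is the same for $C$ and $C^*$. Since $h$ and $f$ are arbitrary, the sum of the laws of $(U,C,\theta)$ and $(V,C,\theta)$ is the same for both copulas. By \eqref{eq:law}, this means that for a.e.\ $(r,t)$ with $t<r$,
\begin{equation}\label{eq:atoms}
\theta_1K_1\,\delta_{\theta_1}+\theta_2K_2\,\delta_{\theta_2}=\theta_1^*K_1^*\,\delta_{\theta_1^*}+\theta_2^*K_2^*\,\delta_{\theta_2^*},
\end{equation}
where $\delta_a$ is the unit mass at $a$.

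Fix $r$ outside a null set. Comparing total masses in \eqref{eq:atoms} gives $\partial_t(K_1+K_2)=\partial_t(K_1^*+K_2^*)$ a.e., and so $K_1+K_2=K_1^*+K_2^*$ for all $t$.

It remains to compare the products $P:=K_1K_2$ and $P^*:=K_1^*K_2^*$. Both are absolutely continuous and nondecreasing on $[0,r]$, vanish at $0$ and equal $1$ at $r$. Let $t_0<r$ be the largest zero of $PP^*$. For a.e.\ $t\in(t_0,r)$ all four weights in \eqref{eq:atoms} are positive, by Lemma~\ref{lem:K}(i). Adding the smallest and the largest point of the support on each side, we find $\theta_1+\theta_2=\theta_1^*+\theta_2^*$. Therefore
\[
t\,\partial_t\log P=\theta_1+\theta_2=t\,\partial_t\log P^*\qquad\text{a.e.\ on }(t_0,r),
\]
and $P=P^*$ on $(t_0,r]$. By continuity both vanish at $t_0$, and by monotonicity on $[0,t_0]$. The two pairs thus have the same sum and the same product.
\end{proof}

\begin{coro}\label{cor:unique}
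Let $C$ be a regular bivariate copula without gaps, and let $C^*$ be absolutely continuous and record equivalent to $C$.
\begin{enumerate}[label=(\roman*)]
\item If $C$ is exchangeable, then $C^*=C$. In particular, an absolutely continuous bivariate copula satisfies \eqref{eq:indep} only if it is the product copula.
\item Suppose that, on $(0,1)^2$, $C$ is real-analytic, $C^*$ is infinitely differentiable, and both densities are positive. Then $C^*$ is $C$ or its transpose.
\end{enumerate}
\end{coro}

\begin{proof}
(i) We have $K_1=K_2$, so $K_i^*=K_i$ for a.e.\ $r$, and \eqref{eq:invert} applies. The product copula has $\theta=1$, so it is regular and without gaps.

(ii) We use the version $K_1(t\mid r)=C_1(r,v(r,t))$, and similarly for $K_2,K_1^*,K_2^*$. By the implicit function theorem, $\Delta:=K_1-K_2$ is analytic and $\Delta^*:=K_1^*-K_2^*$ is smooth on the triangle $\{0<t<r<1\}$. By Theorem~\ref{thm:main} and continuity, $|\Delta^*|=|\Delta|$ everywhere. If $\Delta\equiv0$, then $\Delta^*=\Delta$. Otherwise choose a point where $\Delta\ne0$. After transposing $C^*$ if necessary, $\Delta^*=\Delta$ at that point. On any segment starting there, the zeros of $\Delta$ are isolated and of finite order. A smooth function cannot switch from $\Delta$ to $-\Delta$ at such a zero. So $\Delta^*=\Delta$ on the whole triangle, which gives $K_i^*=K_i$ and $C^*=C$.
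\end{proof}

By Example~\ref{ex:regular}, each absolutely continuous bivariate Gaussian, Student, Clayton, Frank or Gumbel copula is identified by its complete record times among all absolutely continuous copulas. The next two examples show that the exchange in Theorem~\ref{thm:main} need not be global, and that gaps have to be excluded.

\begin{ex}
Let $A_1,A_2,A_3$ be the squares of side $1/20$ centred at $(1/4,3/4)$, $(1/3,2/3)$ and $(2/3,1/3)$. Points in different squares are incomparable. For $j=1,2$ let $f_j\not\equiv0$ be a $C^\infty$ function supported in $A_j$ with $|\partial_u\partial_vf_j|\le1/2$, and put $f_3(u,v):=f_2(v,u)$. With $\Pi(u,v):=uv$, the copulas
\[
C=\Pi+f_1+f_2,\qquad C^*=\Pi+f_1+f_3
\]
have $C^\infty$ densities with values in $[1/2,3/2]$, and $C^*$ is neither $C$ nor its transpose. Let $J(\cdot)$ be any of the probabilities \eqref{eq:joint}, viewed as a function of the copula. A chain meets at most one of the squares, so
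\[
J(\Pi+f_1+f_j)=J(\Pi+f_1)+J(\Pi+f_j)-J(\Pi),\qquad j=2,3.
\]
Transposition gives $J(\Pi+f_2)=J(\Pi+f_3)$. Hence $C$ and $C^*$ are record equivalent.
\end{ex}

\begin{ex}
Let $0<a<b$ with $a+b=1/2$. Line up four squares of sides $a,b,b,a$ along the antidiagonal of $[0,1]^2$, and spread uniformly over each a mass equal to its side. This defines an exchangeable copula with $\theta\le1$, which has gaps. The order $b,a,a,b$ defines a different one. Points in different squares are incomparable, so translating the squares preserves both the measure and the order. The two copulas are record equivalent.
\end{ex}

\section{Independent indicators and Markov record times}\label{sec:markov}

If the indicators are independent with $p_n:=\Pr(I_n=1)$, then $(R(n))$ is a homogeneous Markov chain on $\N\cup\{\infty\}$. It moves from $j$ to a finite $k>j$ with probability $p_k\prod_{j<l<k}(1-p_l)$, as in \citet{fkp17}. The Markov property turns out to be very restrictive in every dimension.

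\begin{prop}\label{prop:const}
Let $d\ge2$ and let $C$ be regular. If $(R(n))$ is a homogeneous Markov chain, then $\theta$ is $\mu$-a.e.\ constant.
\end{prop}

\begin{proof}
Given $I_n=1$, the indicators before and after time $n$ are independent. For $k<n$ put $q(k,n):=\Pr(I_k=1\mid I_n=1)$. Then, for $n_1>\dots>n_l>n$,
\[
\Pr(I_{n_1}=\dots=I_{n_l}=I_n=I_k=1)=q(k,n)\Pr(I_{n_1}=\dots=I_{n_l}=I_n=1).
\]
By \eqref{eq:joint}, this says that
\[
\int WS\big(C^{n-k-1}S(C^{k-1})\big)\diff\mu=q(k,n)\int WS(C^{n-1})\diff\mu
\]
for all words $W=C^{a_1}SC^{a_2}\cdots SC^{a_l}$ with integers $a_j\ge0$. Both sides are moments of finite measures on $[0,1]^l$. Hence the identity holds for every word $W$, in the sense of the proof of Theorem~\ref{thm:cross}. Let $B$ be a band with $\mu(B)>0$, and replace $W$ by $W\indic_BC^{-n}$. We obtain
\[
\int W\big(\indic_BQ_n(Q_k1)\big)\diff\mu=k^dq(k,n)\int W(\indic_BQ_n1)\diff\mu .
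\]
For fixed $k$, let $n\to\infty$ along a subsequence on which $k^dq(k,n)$ has a limit $q_k$. Since $Q_k1\le k^d$, Lemma~\ref{lem:Q}(ii) gives
\begin{equation}\label{eq:qk}
\int W(\indic_B\,\theta\,Q_k1)\diff\mu=q_k\int W(\indic_B\theta)\diff\mu .
\end{equation}
As $k\to\infty$ we have $Q_k1\to\theta$ in $L^2(B,\mu)$, and so $\theta\,Q_k1\to\theta^2$ in $L^1(B,\mu)$. Taking for $W$ the identity, we see that $q_k$ has a finite limit $\kappa$, which does not depend on $B$, and that $\int_B\theta^2\diff\mu=\kappa\int_B\theta\diff\mu$. Now take $W=\indic_BQ_j$ in \eqref{eq:qk}, and let first $k\to\infty$ and then $j\to\infty$. This gives $\int_B\theta^3\diff\mu=\kappa\int_B\theta^2\diff\mu$. Consequently
\[
\int_B\theta(\theta-\kappa)^2\diff\mu=0 .
\]
As $\theta>0$ $\mu$-a.e.\ and $B$ is arbitrary, $\theta=\kappa$ $\mu$-a.e.
\end{proof}

The bivariate Clayton copula with parameter $\alpha>-1$ is
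\[
C(u,v)=\max\big(u^{-\alpha}+v^{-\alpha}-1,\,0\big)^{-1/\alpha},
\]
where $\alpha=0$ stands for the product copula. It is absolutely continuous, and $\theta=1+\alpha$ on $\{C>0\}$. That a constant cross ratio leads to this family goes back to \citet{clayton78}. We include the argument below, because our densities are only measurable.

\begin{theorem}\label{thm:clayton}
For a regular bivariate copula $C$ without gaps the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The indicators $I_1,I_2,\dots$ are independent.
\item The record times $(R(n))$ form a homogeneous Markov chain.
\item $C$ is a Clayton copula with some parameter $\alpha>-1$.
\end{enumerate}
In this case, with $T:=\sup\{n:I_n=1\}$ the index of the terminal complete record,
\[
\Pr(I_n=1)=\frac{1+\alpha}{n(n+\alpha)},\qquad\Pr(T\le n)=\frac{n}{n+1+\alpha},\qquad n\in\N .
\]
\end{theorem}

\begin{proof}
We have already noted that (i) implies (ii).

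Assume (ii). By Proposition~\ref{prop:const}, $\theta=1+\alpha$ $\mu$-a.e.\ for some $\alpha>-1$. As there are no gaps, $cC=(1+\alpha)C_1C_2$ holds a.e.\ with respect to Lebesgue measure. Take $h(t)=(t^{-\alpha}-1)/\alpha$, or $h(t)=-\log t$ if $\alpha=0$. The integrand in \eqref{eq:h} vanishes, and so $h(C(u,v))=h(u)+h(v)$ whenever $C(u,v)>0$. Thus $C$ agrees with the Clayton copula on $\{C>0\}$. If $C(u,v)=0$, consider the last zero of $C$ on the segment from $(u,v)$ to $(1,1)$. The Clayton copula vanishes there by continuity, and hence at $(u,v)$ by monotonicity. This proves (iii).

Assume (iii), and put $p_n=(1+\alpha)/(n(n+\alpha))$. By \eqref{eq:Cn}, $C^n$ has the density $C^{n-1}c/p_n$, that is,
\begin{equation}\label{eq:eigen}
S(C^{n-1})=p_nC^n,\qquad n\in\N.
\end{equation}
Integrating successively over $\bfx_k,\dots,\bfx_1$ in \eqref{eq:joint} gives $p_{n_1}\cdots p_{n_k}$, which proves (i). Finally,
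\[
\Pr(T\le n)=\prod_{l>n}(1-p_l)=\prod_{l>n}\frac{(l-1)(l+1+\alpha)}{l(l+\alpha)}=\frac n{n+1+\alpha}.\qedhere
\]
\end{proof}

For $\alpha=0$ we recover the formula $\Pr(T=n)=1/(n(n+1))$ of \citet{fkp17}. The characterization does not extend to singular copulas.

\begin{ex}
Let $0<q<1$. For each $k\in\N$, spread the mass $q^{k-1}-q^k$ uniformly over the antidiagonal of the square $[q^k,q^{k-1}]^2$. This defines a copula with $C=q^k$ on the $k$-th segment. Summing a geometric series shows that \eqref{eq:eigen} holds $\mu$-a.e.\ with $p_n=(1-q)q^{n-1}/(1-q^n)$. The indicators are therefore independent.
\end{ex}

\section{Higher dimensions}\label{sec:high}

For $d\ge3$, the analogue of \eqref{eq:h} contains mixed derivatives of intermediate order, which are not expressed by $C$ and $\theta$. We therefore extract further local invariants from the record times and compare them, in the spirit of Cartan's equivalence method \citep{olver95}. For a copula which is smooth with positive density on $(0,1)^d$, define
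\[
D_j:=\frac{C}{C_j}\,\frac{\partial}{\partial x_j},\qquad j=1,\dots,d.
\]
We call $C$ \emph{nondegenerate} if no two of the functions $D_1\theta,\dots,D_d\theta$ are identical.

\begin{theorem}\label{thm:high}
Let $d\ge3$, and let $C$ and $C^*$ be real-analytic with positive densities on $(0,1)^d$. Suppose that $C$ is regular and nondegenerate. If $C^*$ is record equivalent to $C$, then it is obtained from $C$ by a permutation of the coordinates.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:cross}, both cross ratios are bounded on bands.

\emph{Step 1: further invariants.} Let $\mathcal Z$ be a countable family of pairs $(z,z^*)$ of real-analytic functions on $(0,1)^d$. We refer to a pair by its first entry. Call $\mathcal Z$ \emph{matched} if, for each $k$, the distribution of $(z(\bfx_j))_{z\in\mathcal Z,\,j\le k}$ under $\mu_k$ equals its starred version. The family $\{C,\theta\}$ is matched by Theorem~\ref{thm:cross}. A family stays matched when we adjoin a function of its members, the same function being used for both copulas.

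Let $\mathcal Z\supset\{C,\theta\}$ be matched, $z\in\mathcal Z$ and $s\in\mathbb Z$. For bounded $\psi$,
\begin{equation}\label{eq:zeta}
\indic_B\,e^{-\iu snz}\,Q_n(e^{\iu snz}\psi)\to\indic_B\,\zeta_s\,\psi\quad\text{in }L^1(\mu),\qquad\zeta_s:=\theta\prod_{j=1}^d(1+\iu sD_jz)^{-1}.
\end{equation}
Indeed, the kernel in the proof of Lemma~\ref{lem:Q}(i) acquires a factor of modulus one, which converges to $\exp(-\iu s\sum_jw_j\partial_jz(\bfx))$. This gives convergence $\mu$-a.e., and the left-hand side is uniformly bounded by the proof of Lemma~\ref{lem:Q}(ii).

Now repeat the iterated limits in the proof of Theorem~\ref{thm:cross}, using \eqref{eq:zeta} and allowing bounded Borel functions of all members of $\mathcal Z$ as factors of a word. The functions $\zeta_s$ are bounded on bands, and $\overline{\zeta_s}=\zeta_{-s}$. So mixed moments again determine the distributions, and $\mathcal Z$ stays matched when the real and imaginary parts of all $\zeta_s$ are adjoined. The values $\theta/\zeta_s$ determine the polynomial $s\mapsto\prod_j(1+\iu sD_jz)$, and hence the power sums $\sum_j(D_jz)^l$. We apply this to integer linear combinations of members, polarize, and iterate countably often. The result is a matched family $\mathcal Z\supset\{C,\theta\}$ such that
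\begin{equation}\label{eq:closed}
z_1,\dots,z_l\in\mathcal Z\quad\Longrightarrow\quad\Big(\sum_{j=1}^d\prod_{a=1}^lD_jz_a,\ \sum_{j=1}^d\prod_{a=1}^lD^*_jz^*_a\Big)\in\mathcal Z .
\end{equation}

\emph{Step 2: matching two points.} The continuous maps $Z:=(z)_{z\in\mathcal Z}$ and $Z^*:=(z^*)_{z\in\mathcal Z}$ have the same distribution under $\mu$ and $\mu^*$. The range of $Z^*$ is $\sigma$-compact, hence Borel, so it contains $Z(\bfx)$ for $\mu$-a.e.\ $\bfx$. By nondegeneracy and analyticity, the numbers $D_j\theta(\bfx)$, $j\le d$, are distinct for a.e.\ $\bfx$. Given $\varepsilon\in(0,1)$, we can thus choose $\bfx,\bfx^*\in(0,1)^d$ with
\[
Z(\bfx)=Z^*(\bfx^*),\qquad C(\bfx)=C^*(\bfx^*)>1-\varepsilon,\qquad D_1\theta(\bfx),\dots,D_d\theta(\bfx)\text{ distinct}.
\]
By \eqref{eq:closed}, the numbers $D_j\theta(\bfx)$ and $D^*_j\theta^*(\bfx^*)$ have the same power sums. After permuting the coordinates of $C^*$, we have $D_j\theta(\bfx)=D_j^*\theta^*(\bfx^*)$ for all $j$.

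Let $\mathcal A$ consist of all pairs of germs, at $\bfx$ and $\bfx^*$ respectively, of the form $\big(\Psi(z_1,\dots,z_l),\Psi(z^*_1,\dots,z^*_l)\big)$, where $z_a\in\mathcal Z$ and $\Psi$ is analytic near the common value of its arguments. The two entries of such a pair take the same value at their base points. Simple roots of a monic polynomial are analytic functions of their power sums, so $(D_j\theta,D_j^*\theta^*)\in\mathcal A$. For $z\in\mathcal Z$, the sums $\sum_j(D_j\theta)^lD_jz$, $0\le l<d$, belong to $\mathcal Z$. Inverting the Vandermonde matrix gives $(D_jz,D_j^*z^*)\in\mathcal A$. By the chain rule, $\mathcal A$ is closed under each $(D_j,D_j^*)$.

Put $g:=\log C$ and denote its partial derivatives by subscripts, so that $D_j=g_j^{-1}\partial_j$. For $i\ne j$ let $\kappa_{ij}:=g_{ij}/(g_ig_j)$. A direct calculation gives $D_iD_j-D_jD_i=\kappa_{ij}(D_i-D_j)$. Near $\bfx$ we thus have
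\[
\kappa_{ij}=\frac{D_iD_j\theta-D_jD_i\theta}{D_i\theta-D_j\theta},
\]
and likewise near $\bfx^*$. Hence $(\kappa_{ij},\kappa_{ij}^*)\in\mathcal A$, and
\begin{equation}\label{eq:jets}
D_{j_1}\cdots D_{j_l}\kappa_{ij}(\bfx)=D^*_{j_1}\cdots D^*_{j_l}\kappa^*_{ij}(\bfx^*)\qquad\text{for all }l\ge0\text{ and }j_1,\dots,j_l .
\end{equation}

\emph{Step 3: the truncated copulas agree.} Let $\widehat C$ be the copula of $\bfX_1$ given $\bfX_1\le\bfx$. Introduce the analytic coordinates
\[
\xi_j:=g(x_1,\dots,x_{j-1},y_j,x_{j+1},\dots,x_d)-g(\bfx),\qquad\bfy\in(0,1)^d.
\]
Then $g(\bfy)-g(\bfx)=\log\widehat C(e^{\xi_1},\dots,e^{\xi_d})$ for $\bfy\le\bfx$. In particular, $\widehat C$ extends analytically to a neighbourhood of $(0,1]^d$. The expressions for $D_j$ and $\kappa_{ij}$ are invariant under coordinatewise changes of variables, so we may take all derivatives with respect to $\boldsymbol\xi$.

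At $\boldsymbol\xi=\boldsymbol0$ we have $g_j=1$, and all higher derivatives of $g$ in a single variable vanish. A mixed derivative of order $l$ is a derivative of order $l-2$ of some $g_{ij}=\kappa_{ij}g_ig_j$. Since $\partial_a=g_aD_a$, it is a universal polynomial in iterated $D$-derivatives of $\kappa_{ij}$ and in derivatives of $g$ of orders $1,\dots,l-1$. By induction, the numbers in \eqref{eq:jets} determine the Taylor series of $g-g(\bfx)$ at $\boldsymbol\xi=\boldsymbol0$. Hence $\widehat C=\widehat C^*$.

Conditioning on an event of probability greater than $1-\varepsilon$ changes a distribution function and each of its margins by at most $\varepsilon$. Since copulas are $1$-Lipschitz in each variable, $\|\widehat C-C\|_\infty\le(d+1)\varepsilon$, and likewise for $C^*$. Some permutation of $C^*$ is therefore within $2(d+1)\varepsilon$ of $C$. There are finitely many permutations and $\varepsilon$ is arbitrary, which completes the proof.
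\end{proof}

\begin{ex}
The copulas $C$ covered by Theorem~\ref{thm:high} are dense among all copulas in the supremum norm. Consider first $C_0(\bfx)=\big(1+\varepsilon\prod_j(1-x_j)\big)\prod_jx_j$. Its cross ratio is $1+\varepsilon\Theta+O(\varepsilon^2)$, where the polynomial $\Theta$ has lowest-order part $\sum_{i<j}x_ix_j$. The coefficient of $\varepsilon$ in $D_i\theta-D_j\theta$ thus has lowest-order part $(x_i-x_j)\sum_{l\ne i,j}x_l$. So $C_0$ is nondegenerate for $d\ge3$ and small $\varepsilon>0$.

Now let $C$ be any analytic copula whose density lies between two positive constants. Such copulas are dense, as is seen by mixing Bernstein copulas with the product copula. For the mixture $(1-\lambda)C+\lambda C_0$, the value of $\prod_{i<j}(D_i\theta-D_j\theta)$ at a suitable fixed point is a rational function of $\lambda$ that does not vanish at $\lambda=1$. All but finitely many of these mixtures are therefore covered by the theorem.
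\end{ex}

\begin{ex}
Nondegeneracy cannot be omitted. For $\alpha>0$, differentiation shows that the $d$-variate Clayton copula $(\sum_jx_j^{-\alpha}-d+1)^{-1/\alpha}$ has a constant cross ratio and satisfies \eqref{eq:eigen} with $p_n=\prod_{j=0}^{d-1}(1+j\alpha)/(n+j\alpha)$. In dimension four, compare the following two vectors. The first consists of a trivariate Clayton vector with parameter $\alpha$ and an independent fourth component. The second consists of two independent bivariate Clayton vectors with parameters $\alpha$ and $2\alpha$. In both cases the complete record indicators are independent with
\[
\Pr(I_n=1)=\frac{(1+\alpha)(1+2\alpha)}{n^2(n+\alpha)(n+2\alpha)} .
\]
Both copulas are regular and analytic with positive densities, and neither is a permutation of the other.
\end{ex}

For $d\ge3$, Theorem~\ref{thm:cross} shows that an absolutely continuous copula satisfying \eqref{eq:indep} must solve $c\,C^{d-1}=C_1\cdots C_d$ $\mu$-a.e. Whether \eqref{eq:indep} forces the product copula in these dimensions is left open.

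\end{document}
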